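# Keap: Tight Competitive Bounds on Element Transfers in Batched Distributed Priority Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many elements a distributed priority queue (*heap*) has to move between its nodes. There are $n$ nodes and $c$ priorities. Operations arrive in batches, and the heap may interleave the operations of a batch in any way that respects the order at each node. Elements of equal priority may be returned in any order. For a single batch, we give an exact min-max formula for the number of element transfers. For a sequence of batches, we compare with an offline execution of the same batches. The optimal competitive ratio is $\Theta(c+n)$ for deterministic protocols and $\Theta(c+\log n)$ for randomized protocols against an oblivious adversary. The upper bounds are attained by a protocol called Keap and do not depend on the size of the heap or the length of the batches. If $c$ and the number of operations are polynomial in $n$, the randomized protocol runs on the aggregation tree of Skeap and Seap in $O(\log^2 n)$ rounds per batch w.h.p., using $O(\log n)$ bit messages. It does not balance storage or congestion.

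## 1 Introduction

The distributed heaps Skeap and Seap of Feldmann and Scheideler [FS19] collect operations in batches and store every inserted element in a distributed hash table (DHT). This spreads the elements evenly. It also means that an element crosses the network even when the node that inserted it is the one that later deletes it. If the elements are jobs with attached data, this traffic can dominate the cost of the heap. We ask how much of it the semantics of a heap actually require.

The question is not trivial, because a batched heap chooses its own serialization. Suppose that node $u$ inserts an element of priority $1$ into an empty heap while node $v$ calls DeleteMin. The heap can send the element to $v$. It can also order the deletion first, return $\bot$ and move nothing.

The second choice can be expensive later. Let $v$ next insert priority $2$ and delete, then $u$ insert priority $3$ and delete, and so on. Every deletion now needs an element from the other node. After the first choice, none of them would. A single decision can therefore have consequences at each of the $c$ priorities.

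There is a second source of cost. If several nodes hold an element of minimum priority, the heap must decide which of them gives one up. This resembles paging and costs a factor of $\log n$ even with randomization. One might expect the two effects to multiply, with a paging problem to be solved at every priority that a wrong decision passes through. We show that they only add.

### 1.1 Model

There is a fixed set $V$ of $n\ge2$ nodes. Priorities come from $[c]=\{1,\dots,c\}$, and different elements may share a priority. A *program* is a finite sequence of Insert and DeleteMin operations. A *batch* $B=(P_v)_{v\in V}$ consists of one, possibly empty, program for each node. An *input* is a finite sequence of batches. The heap is initially empty.

Every element of the heap is stored at one node. A *transfer* moves one element to another node. An *execution* processes the batches in order. For each batch it chooses an interleaving of the programs, and it may perform transfers at any time. Operations behave as follows:

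- An Insert by $v$ stores the new element at $v$.
- A DeleteMin by $v$ returns $\bot$ if the whole heap is empty. Otherwise it removes and returns an element of minimum priority in the whole heap. Any such element may be chosen, but it must be stored at $v$ at that moment.

Executions are therefore sequentially consistent and heap consistent in the sense of [FS19].

The *cost* of an execution is its number of transfers. Control messages are counted separately, in Section 6.3. Let $\mathrm{OPT}$ be the minimum cost of an execution of the input. Equivalently, $\mathrm{OPT}$ is the minimum number of elements that are returned to a node other than the one that inserted them.

An *online protocol* sees one batch at a time and must execute it before it sees the next. It is *$\kappa$-competitive* if its expected cost on every fixed input is at most $\kappa\cdot\mathrm{OPT}$ plus a constant that may depend on $n$ and $c$. Our upper bounds need no additive constant.

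### 1.2 Basic Notation

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. For vectors, these operations, minima and inequalities are taken coordinatewise, and $\|\cdot\|$ is the $\ell_1$-norm. Omitting the index $v$ gives the vector over all nodes.

A *placement* $x$ specifies the number $x_v^p$ of elements of priority $p$ at each node $v$. Capital letters denote cumulative counts, so $X_v(s)=\sum_{p\le s}x_v^p$. A *fractional* placement may have nonnegative real entries.

### 1.3 Related Work

Skeap [FS19] is sequentially consistent for constant $c$, and Seap [FS19] is serializable for polynomial $c$. Both store all elements in the DHT, so they make arbitrarily many transfers on inputs with $\mathrm{OPT}=0$.

Hübschle-Schneider, Sanders and Müller [HSM15] keep elements at the inserting node, find the $k$ smallest by distributed selection and show how to redistribute the output. Their operations are bulk insertions and bulk deletions, and they give no competitive guarantee. In shared memory, PIPQ [GHFP25] uses per-thread structures to speed up insertions.

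Summarizing a program by its excess deletions is an idea used in the batched FIFO queue BQ [MKL+18]. Berendsohn, Gorbachev and Kozma [BGK26] evaluate a single given sequence of heap operations in linear time. They also track how one extra element propagates through a run, as we do in Lemma 3.3. Sezgin [Sez15] showed that pools, queues and stacks can be sequentially consistent without any communication. Boyar, Ellen and Larsen [BEL18] study competitive list accessing when a scheduler merges the request sequences. In our problem the protocol merges them.

For $c=1$, our problem contains the $k$-taxi problem [CK19, CHP26] and online matching [MNP06] on a uniform metric. We claim no novelty for this case, and the dependence of our lower bounds on $n$ is the standard one for matching.

The closest work technically is the $O(\log n)$-competitive algorithm of Bansal and Coester for metric allocation on stars [BC21]. The rule in Section 6.1 and its two potential functions are adapted from theirs. The rule in Section 5 uses credits in the manner of Landlord [You02]. These algorithms manage a single kind of resource, of which the online and offline solutions hold equal amounts. In our problem the two executions can return different answers and hold different numbers of elements of a priority. Sections 3 and 4 deal with this difficulty.

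### 1.4 Our Contributions

1. For any placement and any single batch, we determine the minimum number of transfers exactly (Section 3).
2. We present Keap, which takes a rule for choosing among the nodes that can spare an element. If the rule is *$L$-good* (Definition 4.1), then Keap is $O(c+L)$-competitive (Section 4).
3. We obtain a deterministic $48(n+6c+2)$-competitive protocol (Section 5) and a randomized $O(c+\log n)$-competitive protocol (Section 6). We implement the latter on the aggregation tree for polynomially bounded inputs.
4. We prove lower bounds of $\max\{c,n\}-1$ for deterministic protocols and $\max\{c-1,H_{n-1}\}$ for randomized protocols, where $H_j$ is the $j$-th harmonic number (Section 7).

In particular, a randomized heap can support $O(\log n)$ priorities with the same asymptotic ratio as a single priority.

## 2 Preliminaries

### 2.1 Aggregation Tree

The following result is needed only in Section 6.3. Rounds are synchronous, and a message sent in one round is processed in the next.

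**Lemma 2.1** ([FS19, Lemma 2.2]). *The nodes can be arranged in a tree in which every node has at most two children and whose height is $O(\log n)$ w.h.p. The tree embeds a DHT whose Put and Get operations take $O(\log n)$ rounds w.h.p.*

An *aggregation phase* is one pass up and down this tree. It computes a sum, or all prefix sums, of values held by the nodes.

### 2.2 Solo Runs

Fix a batch. For $s\in\{0,\dots,c\}$, let $W_v^s(j)$ be the number of insertions of priority at most $s$ minus the number of deletions among the first $j$ operations of $P_v$. Define

$$k_v(s)=-\min_{0\le j\le |P_v|}W_v^s(j),\qquad b_v(s)=W_v^s(|P_v|)+k_v(s).$$

The *balance* of $v$ at $s$ under the placement $x$ is

$$\sigma_v^x(s)=X_v(s)-k_v(s).$$

It is nondecreasing in $s$, and $\sigma^x(0)\le0$. The *supply* and the *demand* at $s$ are

$$S_x(s)=\|\sigma^x(s)^+\|,\qquad D_x(s)=\|\sigma^x(s)^-\|.$$

In its *solo run*, node $v$ executes $P_v$ on a private heap that initially holds the elements stored at $v$.

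**Lemma 2.2.** *For every $s\in[c]$, the solo run of $v$ has the following properties:*

1. *Exactly $\sigma_v^x(s)^-$ deletions return $\bot$ or a priority greater than $s$.*
2. *The minimum over time of the number of elements of priority at most $s$ is $\sigma_v^x(s)^+$.*
3. *The final number of such elements is $\sigma_v^x(s)^++b_v(s)$.*

*Proof.* A deletion decreases the number of these elements by one unless that number is zero. By induction, the number after $j$ operations is

$$X_v(s)+W_v^s(j)+\Big(X_v(s)+\min_{i\le j}W_v^s(i)\Big)^-, \tag{1}$$

where the last term counts the deletions that found no such element. This is the usual formula for a walk reflected at zero, and all three claims follow from it. ∎

Let $\mathrm{solo}(x)$ be the placement with cumulative counts $\sigma^x(s)^++b(s)$. By part 3 with $x=0$, the function $b_v$ is nonnegative and nondecreasing. Hence $\mathrm{solo}(x)$ is also defined for fractional $x$.

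## 3 A Single Batch

We call a placement $x$ *settled* for a batch if, for every $s\in[c]$, we have $S_x(s)=0$ or $D_x(s)=0$. This section proves the following theorem.

**Theorem 3.1.** *The minimum number of transfers needed to execute a batch from an integral placement $x$ is*

$$\mu(x)=\max_{s\in[c]}\ \min\{S_x(s),D_x(s)\}.$$

*It is attained by making $\mu(x)$ transfers that lead to a settled placement and then returning the answers of the solo runs.*

We first show that a settled placement needs no further coordination.

**Lemma 3.2.** *If $x$ is integral and settled, then the solo runs can be interleaved into an execution without transfers.*

*Proof.* Treat $\bot$ as priority $c+1$. Let $m_v(j)$ be the minimum priority at $v$ after $j$ operations of its solo run, or $c+1$ if $v$ holds nothing. Choose a position $j_v^*$ that maximizes $m_v$ and call it the *peak* of $v$.

Suppose that a deletion in some solo run returns $q\ge2$. Then $D_x(q-1)>0$ and therefore $S_x(q-1)=0$. By Lemma 2.2, every node $u$ is at some time without elements of priority below $q$, so $m_u(j_u^*)\ge q$. Thus a node that waits at its peak never makes another node's deletion illegal.

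We first bring all nodes from position $0$ to their peaks. Among the nodes that have not arrived, repeatedly advance one whose current minimum is smallest. If the operation is a deletion, its answer is at most the current minimum of every node, so it is legal.

We construct the rest of the interleaving backwards. Start with all nodes at the ends of their programs. Among the nodes that are past their peaks, repeatedly choose one whose current minimum $m_v(j)$ is smallest, and undo its operation $j$. If this operation is a deletion, it returns $m_v(j-1)\le m_v(j)$. This is at most the current minimum of every other node, so the deletion is legal when the steps are replayed forwards. ∎

*Proof of Theorem 3.1.* For the lower bound, fix an execution and a value $s$.

Suppose that every deletion returns a priority of at most $s$. After $j$ of its operations, node $v$ then holds $X_v(s)+W_v^s(j)$ elements of priority at most $s$, plus those it has received, minus those it has sent. This number is nonnegative, so $v$ receives at least $\sigma_v^x(s)^-$ elements. The cost is at least $D_x(s)$.

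Otherwise, consider the first deletion that does not return such a priority. The same count is valid just before it, and it is zero at every node. So each $v$ has sent at least $\sigma_v^x(s)^+$ elements, and the cost is at least $S_x(s)$.

For the upper bound, suppose that $\mu(x)>0$. Let $s_1$ be the smallest value with positive supply and $s_2$ the largest value with positive demand. Then $s_1\le s_2$. Choose nodes $u$ and $w$ with $\sigma_u^x(s_1)>0>\sigma_w^x(s_2)$. They are distinct because balances are monotone. Transfer an element of priority at most $s_1$ from $u$ to $w$. This has three effects:

- For $s_1\le s\le s_2$, supply and demand both decrease by one.
- For $s<s_1$, the supply remains zero, because the balance of $w$ was at most $-1$.
- For $s>s_2$, the demand remains zero, because the balance of $u$ was at least $1$.

So $\mu$ decreases by one. Once $\mu=0$, the placement is settled and Lemma 3.2 applies. ∎

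The empty placement is always settled. Hence initially empty private heaps that never communicate are sequentially consistent on every finite history, which extends the observation of [Sez15] to heaps. It is the order between batches that forces transfers.

Over several batches, it can be better to deviate from the execution in Theorem 3.1. The next lemma bounds how far any execution can deviate.

**Lemma 3.3.** *Suppose that an execution of a batch leads from $y$ to $y'$ with $o$ transfers.*

1. *For every $s$, we have $\sum_vY'_v(s)\le\big(\sum_v\sigma_v^y(s)\big)^++\sum_vb_v(s)$.*
2. *There is a settled placement $\tilde y$, obtained from $y$ by at most $o$ transfers, with $\|y'-\mathrm{solo}(\tilde y)\|\le4o$.*

*Proof.* For part 1, apply (1) to the whole heap and the interleaved sequence. Its walk never falls below $-\sum_vk_v(s)$ and ends at $\sum_v(b_v(s)-k_v(s))$.

For part 2, Theorem 3.1 gives a settled $\tilde y$ within $\mu(y)\le o$ transfers, so $\|y-\tilde y\|\le2o$.

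Applying the same operation to two private heaps does not increase the $\ell_1$-distance of their count vectors. It suffices to check this for a deletion from heaps that differ by one extra element. If the smaller heap is empty, both become empty. Otherwise they again differ by one element. Hence $\|\mathrm{solo}(y)-\mathrm{solo}(\tilde y)\|\le2o$.

In the given execution, every operation acts on the elements at its node exactly as it would on a private heap. Each transfer changes the placement by $2$. Therefore $\|y'-\mathrm{solo}(y)\|\le2o$, and the claim follows. ∎

## 4 Sequences of Batches

Keap settles the placement before each batch and then lets the nodes run solo. When it has a choice of donors, it consults *weights* $z_v^p\ge0$, which are initially zero. Informally, a large weight indicates that the offline execution holds fewer elements of priority $p$ at $v$ than Keap does.

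### 4.1 Protocol Keap

Let $\mathbb K$ be $\mathbb Z$ or $\mathbb R$. A *steal rule* over $\mathbb K$ receives weights $z\in\mathbb R_{\ge0}^n$ and balances $\sigma\in\mathbb K^n$ with $\sum_v\sigma_v\ge0$. It outputs new weights $z'\ge0$ and amounts $\ell\in\mathbb K^n$ with

$$0\le\ell\le\sigma^+,\qquad\|\ell\|=\|\sigma^-\|.$$

For $\mathbb K=\mathbb Z$, Algorithm 1 is a protocol in our model. For $\mathbb K=\mathbb R$, it maintains a fractional placement, and its cost is the total amount moved. All amounts lie in $\mathbb K$, and choices that the algorithm leaves open are made by any fixed rule.

> **Algorithm 1: Keap, for one batch**
>
> **Phase 1 (Finding the cut).** Let $t$ be the least $s\in[c]$ with $\sum_v\sigma_v^x(s)\ge0$. If there is none, let $t=c+1$.
>
> **Phase 2 (Spilling).** Let $g=\sigma^x(t-1)^+$. Choose $r$ with $0\le r\le\sigma^x(t-1)^-$ and $\|r\|=\|g\|$. Each node $v$ sends $g_v$ and receives $r_v$ elements of priority below $t$.
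>
> **Phase 3 (Stealing, only if $t\le c$).** Let $\sigma$ be the current balance vector at $t$, and let $z=r+\sum_{p\le t}z^p$. Apply the steal rule to $(z,\sigma)$. Each node $v$ sends $\ell_v$ and receives $\sigma_v^-$ elements of priority at most $t$. Set $z^t\gets z'$.
>
> **Phase 4 (Running solo).** Set $z^p\gets0$ for all $p<t$ and execute the solo runs.

The vector $r$ exists because $t$ is minimal. After Phase 2, no balance at $t-1$ is positive. After Phase 3, the balance vector at $t$ is

$$\rho=\sigma^+-\ell\ge0.$$

The receivers in Phase 3 end with balance zero at $t$, so their balances at $t-1$ are still nonpositive. The placement is therefore settled, and for $\mathbb K=\mathbb Z$ the answers are legal by Lemma 3.2.

Let $i_v^p$ be the number of insertions of priority $p$ in $P_v$. The new placement $x'$ satisfies

$$X'(s)=b(s)\ \ (s<t),\qquad X'(t)=\rho+b(t),\qquad x'^{\,p}=x^p+i^p\ \ (p>t). \tag{2}$$

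If $t=c+1$, only the first equation applies. We write $D=\|\sigma^-\|$ for the cost of Phase 3, with $D=0$ if the phase is skipped.

### 4.2 Good Steal Rules

Consider one priority, and let $d\in\mathbb K^n$ be the online placement minus the offline placement. We call the units of $d^+$ *extras* and the units of $d^-$ *holes*. A steal rule has to search for extras with which to fill holes.

An extra can move to larger priorities up to $c$ times, so we cannot pay for a new search after every move. Our potential pays only for as many searches as there are holes, and it may assign them to the extras that are cheapest to find.

Let $L>0$. Let $\varphi:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ be continuous, subadditive and nondecreasing in its second argument, with

$$\varphi(z,e)=0\ \text{ for }z\ge e,\qquad\varphi(0,e)\le Le.$$

One may read $\varphi(z,e)$ as the cost of finding $e$ extras at a node of weight $z$. Let $\gamma:\mathbb R\to\mathbb R_{\ge0}$ be $2$-Lipschitz with $\gamma(0)=0$. Define

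$$\Phi(z,d)=\min_{f\in\mathbb K^n,\ 0\le f\le d^+}\Big[\sum_v\varphi(z_v,f_v)+L\big(\|d^-\|-\|f\|\big)^+\Big],$$

$$A(z,d)=\sum_v\big(z_v-\gamma(d_v)\big)^+,\qquad Q(z,d)=\Phi(z,d)+A(z,d)+\|d\|.$$

**Definition 4.1.** A steal rule is *$L$-good* if there are such functions $\varphi$ and $\gamma$ with the following property. For every input $(z,\sigma)$ and every $d\in\mathbb K^n$ with $\sum_vd_v\ge0$, writing $D=\|\sigma^-\|$ and $d'=d-\ell+\sigma^-$:

- **(G1)** If $d\le\sigma$, then $Q(z',d')\le Q(z,d)-D/8$.
- **(G2)** If $d\ge\sigma$, then $A(z',d')\le A(z,d)+D$.

### 4.3 Results

**Theorem 4.2.** *With an $L$-good steal rule, the cost of Keap on every input is at most $48(L+6c+2)\cdot\mathrm{OPT}$.*

We begin with four properties of $\Phi$.

**Lemma 4.3.** *Let all weights be nonnegative and all other vectors lie in $\mathbb K^n$.*

1. *$\Phi(z+\bar z,d+\bar d)\le\Phi(z,d)+\Phi(\bar z,\bar d)$.*
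2. *$\Phi(z,d)\le L\|d^-\|$. Consequently, $\Phi(z,d+\bar d)\le\Phi(z,d)+L\|\bar d^-\|$.*
3. *If $0\le g\le d^+$, $r\ge0$ and $\|r\|=\|g\|$, then $\Phi(z+r,d-g+r)\le\Phi(z,d)$.*
4. *If $\sum_vd_v\ge0$, then $\Phi(z,d)$ has a minimizer $f$ with $\|f\|\ge\|d^-\|$.*

*Proof.* (1) Let $f$ and $\bar f$ be minimizers. The amount that cancels between $d$ and $\bar d$ is

$$a=d^++\bar d^+-(d+\bar d)^+=d^-+\bar d^--(d+\bar d)^-\ge0.$$

Put $f^*=\min\{f+\bar f,(d+\bar d)^+\}$. Then $f^*\ge f+\bar f-a$, so

$$\|(d+\bar d)^-\|-\|f^*\|\le(\|d^-\|-\|f\|)+(\|\bar d^-\|-\|\bar f\|).$$

The $\varphi$-terms are bounded by monotonicity and subadditivity.

(2) Take $f=0$. The second statement follows from part 1 with $\bar z=0$.

(3) Let $f$ be a minimizer. Split $r=r_1+r_2$ with $r_1=\min\{r,d^-\}$. The vector $d-g+r$ has negative part $d^--r_1$ and positive part $d^+-g+r_2$. So $f^*=(f-g)^++r_2$ is feasible, and

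$$\|d^--r_1\|-\|f^*\|\le\|d^-\|-\|f\|+\|g\|-\|r\|=\|d^-\|-\|f\|.$$

Moreover, $\varphi(z_v+r_v,f_v^*)\le\varphi(z_v,f_v)+\varphi(r_v,r_{2,v})=\varphi(z_v,f_v)$.

(4) Since $\|d^+\|\ge\|d^-\|$, a minimizer of smaller norm can be raised until its norm is $\|d^-\|$. Each unit adds at most $L$ to the $\varphi$-terms and removes $L$ from the last term. ∎

For an offline placement $y$, put $d^p=x^p-y^p$ and $\omega_p=6(c+1-p)$. Our potential is

$$\Pi=\sum_{p=1}^c\Big[\Phi(z^p,d^p)+A(z^p,d^p)+\omega_p\|d^p\|\Big].$$

We say that $x$ *dominates* $y$ if $\sum_vX_v(s)\ge\sum_vY_v(s)$ for all $s$.

**Lemma 4.4.** *Let $y$ be integral, settled and dominated by $x$, and let $\Delta=\sum_{p<t}\|d^p\|$. Then $\sigma^y(t-1)\le0$, and Phase 2 costs at most $\Delta$. If Keap processes the batch and $y$ is replaced by $\mathrm{solo}(y)$, then $\Pi$ decreases by at least $\Delta+D/8$.*

*Proof.* If $t\ge2$, domination and the choice of $t$ give $\sum_v\sigma_v^y(t-1)<0$. Since $y$ is settled, $\sigma^y(t-1)\le0$. This also holds for $t=1$. So both placements end with cumulative counts $b(s)$ for $s<t$, and all terms of $\Pi$ with $p<t$ end at zero.

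Put $d^<=\sum_{p<t}d^p$. Then $d^<=\sigma^x(t-1)-\sigma^y(t-1)\ge\sigma^x(t-1)$. Hence $g\le(d^<)^+$ and $\|g\|\le\Delta$.

If $t=c+1$, then $\Pi$ falls from at least $6\Delta$ to zero, and we are done. Assume now that $t\le c$.

*Merging and spilling.* Replace the terms of $\Pi$ with $p\le t$ by a single term at priority $t$, with arguments

$$z=r+\sum_{p\le t}z^p,\qquad d=d^t+(d^<-g+r).$$

We bound the effect on the three kinds of terms.

- Apply Lemma 4.3(1) to the priorities below $t$, then Lemma 4.3(3), and then Lemma 4.3(1) once more. This gives $\Phi(z,d)\le\sum_{p\le t}\Phi(z^p,d^p)$.
- We have $\|d-d^t\|\le\|d^<\|-\|g\|+\|r\|\le\Delta$. Since $\omega_p\ge\omega_t+6$ for $p<t$, the weighted norms decrease by at least $6\Delta$.
- Since $\|z^p\|\le A(z^p,d^p)+2\|d^p\|$, we have
$$A(z,d)\le A(z^t,d^t)+\sum_{p<t}\|z^p\|+\|r\|+2\|d-d^t\|\le\sum_{p\le t}A(z^p,d^p)+5\Delta.$$

So far, $\Pi$ has decreased by at least $\Delta$.

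*Stealing and running solo.* Let $\tau=\sigma^y(t)$. Then $d=\sigma-\tau$, and $\sum_vd_v\ge0$ by domination. Put $d'=d-\ell+\sigma^-=\rho-\tau$. Since $y$ is settled, one of two cases applies.

*Case 1: $\tau\ge0$.* After the batch, the difference at priority $t$ is $d'$, and the differences at larger priorities are unchanged. We have $d\le\sigma$, so (G1) applies.

Every receiver $w$ has $d_w\le\sigma_w<0$. The receivers therefore decrease the norm of the difference by $D$, while the donors increase it by at most $D$. So $\|d'\|\le\|d\|$. The term of $\Pi$ at priority $t$ equals $Q+(\omega_t-1)\|d\|$ and thus decreases by at least $D/8$.

*Case 2: $\tau\le0$.* Now $d\ge\sigma$, so (G2) applies. After the batch, the difference at priority $t$ is $\rho=d'+\tau$. It is nonnegative, and

$$\|\rho\|=\sum_v(d_v+\tau_v)=\|d\|-2\|d^-\|-\|\tau\|.$$

The cumulative counts of $\mathrm{solo}(y)$ are $\sigma^y(s)+\sigma^y(s)^-+b(s)$. For $p>t$, the new difference is therefore $d^p+a^p$, where

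$$a^p=\sigma^y(p-1)^--\sigma^y(p)^-\ge0,\qquad\sum_{p>t}\|a^p\|\le\|\tau\|.$$

So no hole is left at priority $t$, and none is created above it. We again bound the three kinds of terms.

- By Lemma 4.3(2), the $\Phi$-term at $t$ becomes zero, and no other $\Phi$-term increases.
- By (G2) and the Lipschitz bound on $\gamma$, the $A$-terms increase by at most $D+4\|\tau\|$ in total.
- The weighted norms change by at most $-\omega_t(2\|d^-\|+\|\tau\|)+(\omega_t-6)\|\tau\|\le-6(\|d^-\|+\|\tau\|)$.

Finally, $D=\|(d+\tau)^-\|\le\|d^-\|+\|\tau\|$. Hence $\Pi$ decreases by at least $D$. ∎

*Proof of Theorem 4.2.* Fix an optimal execution. Keap runs solo from a settled placement, and transfers do not change the totals. Therefore

$$\sum_vX'_v(s)=\Big(\sum_v\sigma_v^x(s)\Big)^++\sum_vb_v(s).$$

By Lemma 3.3(1) and induction, the placement of Keap dominates the offline placement before every batch.

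Suppose that the optimal execution makes $o$ transfers in a batch. We account for the batch in three steps:

1. Replace $y$ by the placement $\tilde y$ of Lemma 3.3. It has the same totals and is thus still dominated.
2. Apply Lemma 4.4.
3. Replace $\mathrm{solo}(\tilde y)$ by $y'$.

The two replacements move the offline placement by at most $2o+4o$. By Lemma 4.3(2), $\Pi$ is $(L+6c+2)$-Lipschitz in that placement. Since $\Pi$ is nonnegative and starts at zero,

$$\sum_{\text{batches}}(\Delta+D)\le48(L+6c+2)\cdot\mathrm{OPT}, \tag{3}$$

where $\Delta$ is measured against $\tilde y$. Each batch costs at most $\Delta+D$. ∎

## 5 Deterministic Stealing

### 5.1 The Credit Rule

Let $\mathbb K=\mathbb Z$, and call a node a *donor* while its current balance is positive. The *credit rule* repeats the following steps until no balance is negative:

1. Raise the weights of all donors by the least $\varepsilon\ge0$ for which some donor $u$ has $z_u\ge1$.
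2. Decrease $z_u$ by one, and move one element from $u$ to a node $w$ with negative balance.

### 5.2 Results

**Theorem 5.1.** *The credit rule is $n$-good. With this rule, Keap is a deterministic $48(n+6c+2)$-competitive protocol.*

*Proof.* Take $\varphi(z,e)=n(e-z)^+$ and $\gamma(d)=d^+$. Each iteration changes $d$ and $\sigma$ in the same way and preserves their sums. It therefore suffices to consider one iteration.

(G1) Let $d\le\sigma$. Then $d_w\le-1$. By Lemma 4.3(4), there is an integral minimizer $f$ with $\|f\|\ge\|d^-\|\ge1$. Choose $v$ with $f_v\ge1$. Since $\sigma_v\ge d_v\ge f_v$, the node $v$ is a donor.

If $\varepsilon>0$, then $z_v+\varepsilon\le1\le f_v$. Step 1 then decreases $\varphi(z_v,f_v)$ by $n\varepsilon$ and increases no other $\varphi$-term. It increases $A$ by at most $n\varepsilon$. For step 2 there are two cases.

- If $d_u\ge1$, replace $f_u$ by $(f_u-1)^+$. Then $f$ remains feasible, $\|f\|\ge\|d^-\|$ still holds, and no $\varphi$-term increases. The value of $A$ is unchanged, and $\|d\|$ decreases by $2$.
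- If $d_u\le0$, then $f_u=0$. The $\varphi$-terms, $\|d^-\|$ and $\|d\|$ are unchanged, and $A$ decreases by $1$.

So every iteration decreases $Q$ by at least one.

(G2) Let $d\ge\sigma$. Every donor $v$ has $d_v\ge1$. A weight is never raised beyond $1$, so step 1 does not change $A$. Step 2 preserves $z_u-d_u^+$ and increases $d_w$, so it does not increase $A$.

The competitive ratio follows from Theorem 4.2. ∎

## 6 Randomized Stealing

We first give a fractional rule, adapted from [BC21]. We then round its placements and implement the result on the aggregation tree.

### 6.1 The Proportional Rule

Let $\mathbb K=\mathbb R$. If $D=0$, the *proportional rule* does nothing. Otherwise it sets $z_w\gets0$ for every $w$ with $\sigma_w<0$ and then performs two steps. Whatever is taken from a node is added to that node's weight.

1. Take $\min\{\sigma_v^+,D/(2n)\}$ from every node $v$.
2. Take from every node $v$ the minimum of its remaining supply and $\alpha z_v$, where $z_v$ is its weight after step 1. Choose the least $\alpha\ge0$ for which the two steps together take $D$.

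Such an $\alpha$ exists, because every node with remaining supply has positive weight after step 1.

**Lemma 6.1.** *The proportional rule is $\ln(n+1)$-good.*

*Proof.* Take $\gamma(d)=2d^-$ and

$$\varphi(z,e)=e\Big(\ln\frac{(n+1)e}{nz+e}\Big)^+,\qquad\varphi(z,0)=0.$$

We have $\varphi(z,e)=e\,\psi(z/e)$ for the convex function $\psi(q)=(\ln(n+1)-\ln(nq+1))^+$. So $\varphi$ is convex and positively homogeneous, and hence subadditive. The other requirements on $\varphi$ are immediate.

(G2) If $d\ge\sigma$, every donor keeps $d_v\ge0$. The terms of $A$ at the donors increase by $D$ in total, and those at the receivers become zero.

(G1) Let $d\le\sigma$, and let $f$ be a minimizer with $\|f\|\ge\|d^-\|$. A receiver $w$ has $d_w\le\sigma_w\le0$ throughout, so $f_w=0$. Resetting its weight leaves its $\varphi$-term at zero and makes its $A$-term zero for the rest of the rule.

Move the elements continuously, updating $d$, $\sigma$ and $z$. While taking from $v$, decrease $f_v$ at the same rate as long as it is positive. Taking from a node with $d_v>0$ decreases $\|d^-\|$ at rate one. Taking from a node with $d_v\le0$ changes neither $\|d^-\|$ nor $f$. So $f\le d^+$ and $\|f\|\ge\|d^-\|$ are preserved. It suffices to show that

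$$\widehat Q=\sum_v\varphi(z_v,f_v)+A(z,d)+\|d\|$$

decreases by at least $D/8$.

Per unit taken from $v$, the change of $\widehat Q$ depends on the type of $v$:

- *Type 1: $d_v>0$.* The norm $\|d\|$ falls at rate $2$, and $A$ rises at rate $1$. If $f_v>z_v$, then $\varphi(z_v,f_v)$ falls at rate at least $nf_v/(nz_v+f_v)$. Otherwise it stays zero.
- *Type 2: $d_v\le0$ and $z_v>2d_v^-$.* The term $A$ falls at rate $1$, and the other terms are unchanged.
- *Type 3: $d_v\le0$ and $z_v\le2d_v^-$.* No term changes.

In particular, $\widehat Q$ never increases.

Suppose that some $v$ has $f_v>nz_v$ after step 1. This node still has $\sigma_v\ge d_v\ge f_v>0$, so it gave the full amount $D/(2n)$. The inequality $f_v>nz_v$ held throughout step 1, so $\widehat Q$ fell by at least $n/2$ per unit taken from $v$. This is a decrease of at least $D/4$.

Otherwise, $f_v\le nz_v$ holds for all $v$ throughout step 2. Realize this step by letting every node with remaining supply give at a speed equal to its current weight. The weights of these nodes then grow by a common factor, and we stop when that factor is $1+\alpha$.

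Let $Z_1,Z_2,Z_3$ be the total weights of the giving nodes of the three types. Every node with $f_v>0$ is a giving node of type 1, and

$$Z_3\le2\|d^-\|\le2\|f\|.$$

A node of type 1 decreases $\widehat Q$ at speed at least $z_v$. If $f_v>z_v$, the speed is at least

$$z_v+\frac{nf_vz_v}{nz_v+f_v}\ge z_v+\frac{f_v}{2}.$$

In both cases the speed is at least $(z_v+2f_v)/4$. So $\widehat Q$ decreases at total speed at least

$$\frac{Z_1+2\|f\|}{4}+Z_2\ge\frac{Z_1+Z_2+Z_3}{4}.$$

This is a quarter of the speed at which elements are taken. Step 2 takes at least $D/2$, which proves (G1). ∎

### 6.2 Rounding

We need a rounding that preserves sums and changes little when its argument changes little.

**Lemma 6.2.** *There is a random map $R$ from the vectors in $\mathbb R^n$ with integer sum to $\mathbb Z^n$ with the following properties:*

1. *$R(a)_v\in\{\lfloor a_v\rfloor,\lceil a_v\rceil\}$ for all $v$, and $\sum_vR(a)_v=\sum_va_v$.*
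2. *$R(a+m)=R(a)+m$ for all $m\in\mathbb Z^n$.*
3. *$\mathbb E\|R(a)-R(a')\|\le81\|a-a'\|$ for all $a,a'$.*

A map with these properties, up to the constant, follows from constant-stretch correlated sampling on the hypersimplex [CC26], which is moreover unbiased. We do not need unbiasedness. Appendix A gives a direct proof by order sampling [Ros97], for which evaluating $R$ takes a single selection.

*Randomized Keap* draws $R$ once and simulates Algorithm 1 with the proportional rule. The simulated placement $x$ has integer totals at every priority, by the formula for the totals in the proof of Theorem 4.2. Between batches, the actual placement is $\hat x^p=R(x^p)$ for all $p$.

The two placements have the same totals and hence the same cut $t$. The protocol runs Phases 2 to 4 on its actual elements, with any feasible integral amounts. If $t\le c$, it then transfers elements of priority $t$ until their placement is $R(x'^{\,t})$. By (2) and Lemma 6.2(1, 2), the other priorities need no correction.

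**Theorem 6.3.** *Randomized Keap always produces a legal execution. On every fixed input, its expected cost is $O(c+\log n)\cdot\mathrm{OPT}$.*

*Proof.* The answers come from solo runs on a settled integral placement, so they are legal.

By (3) and Lemma 6.1, it suffices to bound the expected cost of a batch by $O(\Delta+D)$. Let $y$ be the settled offline placement against which $\Delta$ is measured. Neither $x$ nor $y$ depends on $R$. Since $R(y^p)=y^p$, the quantity

$$\hat\Delta=\sum_{p<t}\|\hat x^p-y^p\|$$

satisfies $\mathbb E\hat\Delta\le81\Delta$. Since $\sigma^y(t-1)\le0$, the actual Phase 2 costs at most $\hat\Delta$. This settles the case $t=c+1$.

For $t\le c$, let $F=\|\sigma^{\hat x}(t)-R(\rho)\|$, where $\rho$ belongs to the simulation. After Phase 2, the actual balance vector at $t$ is within $F+2\hat\Delta$ of the nonnegative vector $R(\rho)$. So Phase 3 costs at most $F+2\hat\Delta$ and leaves a distance of at most $3(F+2\hat\Delta)$. By (2) and Lemma 6.2(2), the final correction costs half of the remaining distance. The whole batch thus costs $O(F+\hat\Delta)$.

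Put $a=x^t+Y(t-1)-k(t)$. By Lemma 6.2(2),

$$\sigma^{\hat x}(t)=R(a)+\hat X(t-1)-Y(t-1).$$

Moreover, $\|a-\sigma^x(t)\|\le\Delta$ and $\|\sigma^x(t)-\rho\|\le2\Delta+2D$. Therefore

$$\mathbb EF\le\mathbb E\hat\Delta+81\|a-\rho\|=O(\Delta+D).\qquad∎$$

### 6.3 Implementation on the Aggregation Tree

**Theorem 6.4.** *Suppose that $c$ and the total number of operations are bounded by a known polynomial in $n$, and that an element fits into $O(\log n)$ bits. Then randomized Keap can be implemented with the following properties:*

1. *Its expected cost is $O(c+\log n)\cdot\mathrm{OPT}$.*
2. *A batch uses $O(\log n)$ aggregation phases w.h.p., together with one Put and one Get per transfer.*
3. *A batch takes $O(\log^2n)$ rounds w.h.p.*
4. *Messages have $O(\log n)$ bits.*

*Proof.* Each node stores its own coordinates of $x$ and of the weights. We keep these values on a grid of width $\eta$, where $1/\eta$ is a sufficiently large integer that is polynomial in $n$. All values are polynomially bounded.

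*Cut and transfers.* The sum of the balances is monotone in $s$, so binary search finds $t$. Prefix sums give feasible amounts for Phase 2 and for the actual Phase 3. The simulation moves no elements, since by (2) each node needs to know only its own amounts.

For actual transfers, prefix sums number both the outgoing elements and the receiving slots. As in Skeap, the element and the slot with the same number meet in the DHT, here under a key that also names the batch and the step. A further aggregation phase detects completion.

*The proportional rule.* The value $\alpha$ is polynomially bounded. Binary search approximates it from below so closely that each amount is within $\eta$ of its exact value. Round the amounts down to the grid. The resulting shortage is at most $2nη$, and a prefix sum assigns it to nodes with remaining supply.

Compared with the exact rule, this changes each of $x^t$ and $z^t$ by at most $4n\eta$ in norm. It preserves the totals and the inequality $\rho\ge0$. The potential $\Pi$ is $(L+6c+2)$-Lipschitz in $x$ and $(n+1)$-Lipschitz in the weights. For small enough $\eta$, all these changes together add at most $1$ to $\Pi$.

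If $\mathrm{OPT}\ge1$, this is absorbed in the ratio. If $\mathrm{OPT}=0$, then by induction $\Pi=\Delta=D=0$ in every batch, and no approximation occurs. The rest of the proof of Theorem 6.3 is unchanged.

*Rounding.* Only priority $t$ has to be rounded again. This means selecting the nodes with the smallest keys of Appendix A. The finite keys lie in $[-1/\eta,1/\eta]$, are independent and have density at most one. W.h.p. any two of them differ by at least $1/\mathrm{poly}(n)$. Binary search then finds a separating threshold in $O(\log n)$ counting phases.

The bound on the number of rounds follows from Lemma 2.1. ∎

Unlike Skeap and Seap, Keap does not distribute the elements evenly, and its congestion is not bounded in terms of the injection rate. A node that holds all small elements may have to send many of them in one batch.

## 7 Lower Bounds

**Theorem 7.1.** *For all $n\ge2$ and $c\ge1$, every randomized online protocol has competitive ratio at least $\max\{c-1,H_{n-1}\}$. Every deterministic online protocol has ratio at least $\max\{c,n\}-1$.*

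*Proof.* We describe random inputs after which every execution has an empty heap. Repeating such an input independently makes the additive constant irrelevant. It therefore suffices to compare the expected online cost of one repetition with its expected optimal cost.

*Dependence on $c$.* Let $c\ge2$. In the first batch, $u$ inserts an element of priority $1$ and $v$ deletes. There are two continuations.

- With probability $1-1/(c-1)$, node $u$ deletes. Here $\mathrm{OPT}=0$, since $v$ can receive $\bot$.
- With probability $1/(c-1)$, there is one batch for each $p=2,\dots,c$. In it, a single node inserts priority $p$ and then deletes. This node is $v$ for even $p$ and $u$ for odd $p$. The last of these nodes finally deletes once more. Here $\mathrm{OPT}\le1$, since $v$ can receive the first element.

So $\mathbb E\,\mathrm{OPT}\le1/(c-1)$. A protocol that returns the first element to $v$ in the first batch pays at least one. If it returns $\bot$, then in the second continuation the deletion in batch $p$ must return the element of priority $p-1$, which the other node inserted. This costs $c-1$ transfers. The expected online cost is at least one for either choice.

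*Dependence on $n$.* We use the standard construction for matching on a uniform metric [MNP06]. There is one priority, and each batch has one operation. Nodes $1,\dots,n-1$ insert one element each, and node $n$ deletes. Then $n-2$ of the nodes $1,\dots,n-1$ delete, each chosen uniformly among those not chosen before. We have $\mathrm{OPT}=1$, since node $n$ can receive the element of the node that is never chosen.

Before the $j$-th choice, $n-j$ candidates remain, and the heap has $n-j-1$ elements. So the element of some candidate has already been deleted. If this candidate is chosen, it receives an element of another node. The expected online cost is at least

$$1+\sum_{j=1}^{n-2}\frac1{n-j}=H_{n-1}.$$

Against a deterministic protocol, the adversary always chooses such a candidate, which forces a cost of $n-1$. ∎

Together with Theorems 5.1 and 6.3, this shows that the optimal ratios are $\Theta(c+n)$ and $\Theta(c+\log n)$.

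The term $c$ is caused by the freedom to interleave. If every batch has a single operation, the priority of every answer is forced, and the input splits into $c$ independent inputs with one priority each. One copy of Keap per priority then gives the ratios $O(n)$ and $O(\log n)$ for every $c$.

## 8 Conclusion

We determined the number of transfers that a single batch requires, and the optimal competitive ratios for a sequence of batches up to constant factors. The cost of choosing an interleaving and the cost of choosing a donor add up.

Two questions remain open. First, Theorem 3.1 computes the optimum for one batch, but we do not know whether $\mathrm{OPT}$ can be computed in polynomial time for a sequence of batches. Second, Keap minimizes transfers without regard to storage, while Skeap and Seap balance storage without regard to transfers. Does the additive bound survive if both the online and the offline execution must respect a storage limit at each node?

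## A Construction of the Rounding

*Proof of Lemma 6.2.* Each node $v$ draws $\theta_v$ independently and uniformly from $(0,1)$. Write $a=m+w$ with $m\in\mathbb Z^n$ and $w\in[0,1]^n$. Then $h=\sum_vw_v$ is an integer. The *key* of $v$ is

$$\xi_v=\begin{cases}(\theta_v-w_v)/w_v&\text{if }\theta_v\ge w_v,\\(\theta_v-w_v)/(1-w_v)&\text{if }\theta_v<w_v.\end{cases}$$

It is $+\infty$ for $w_v=0$ and $-\infty$ for $w_v=1$. Obtain $R(a)$ from $m$ by adding one at the $h$ nodes with the smallest keys, breaking ties by identifier.

Nodes with $w_v=0$ are never selected, and nodes with $w_v=1$ always are. So $R(a)$ does not depend on how integer coordinates are represented, and parts 1 and 2 follow.

The key of $v$ is decreasing in $w_v$. Its distribution function is

$$\Pr[\xi_v\le\lambda]=\begin{cases}\min\{1,(1+\lambda)w_v\}&\text{if }\lambda\ge0,\\\big(1-(1+|\lambda|)(1-w_v)\big)^+&\text{if }\lambda\le0.\end{cases} \tag{4}$$

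**Claim.** *Let $\sum_uw_u=h$ and $0<\varepsilon\le\min\{1/4,1-w_v\}$. If $w_v$ is increased by $\varepsilon$ and $h$ is kept fixed, the selected set changes with probability at most $20\varepsilon$. It can change only by exchanging one node for $v$.*

The second statement follows from the monotonicity of the key. For the first, we may assume $1\le h\le n-1$. Let $\zeta$ be the $h$-th smallest key among the other nodes. Since $w_v<1$, we have $\zeta<+\infty$. If $\zeta=-\infty$, then $w_v=0$ and nothing changes.

Given a finite $\zeta$, the probability of a change is at most $(1+|\zeta|)\varepsilon$ by (4). It is zero if $w_v\le1/2$ and $\zeta\le-3$. It is also zero if $w_v\ge1/2$ and $\zeta\ge3$.

Suppose that $w_v\le1/2$, and let $\lambda\ge3$. Let $j$ be the number of other nodes $u$ with $(1+\lambda)w_u\ge1$. Their keys are always at most $\lambda$, so $\zeta\le\lambda$ if $j\ge h$. Otherwise, the values $w_u$ of the remaining nodes $u\ne v$ sum to at least

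$$h-j-\tfrac12\ge\tfrac12(h-j).$$

The expected number of their keys that are at most $\lambda$ is then at least $(1+\lambda)(h-j)/2\ge2(h-j)$. A Chernoff bound gives $\Pr[\zeta>\lambda]\le\exp(-(1+\lambda)/16)$. So the probability of a change is at most

$$\varepsilon\Big(4+\int_3^\infty\exp\big(-(1+\lambda)/16\big)\,d\lambda\Big)\le20\varepsilon.$$

For $w_v\ge1/2$, we need the same tail bound for $-\zeta$. It follows by replacing $(\theta,w,h)$ with $(1-\theta,1-w,n-h)$, which negates all keys. This proves the claim.

Now let $a$ and $a'$ have the same sum. The segment between them splits into finitely many pieces, each inside one closed unit cube. Within a cube, we can pass from one endpoint to the other by steps that raise one coordinate and lower another by some $\varepsilon\le1/4$. We can do this so that the step sizes sum to $\|a-a'\|/2$ overall.

Apply the claim to both ends of a step, comparing each with their coordinatewise maximum. The step changes $R$ by at most $2\cdot2\cdot20\varepsilon$ in expected norm. Hence $\mathbb E\|R(a)-R(a')\|\le40\|a-a'\|$.

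If the sums differ by an integer $j$, then $|j|\le\|a-a'\|$. Shift one coordinate of $a$ by $j$ to make the sums equal. By part 2, this changes $R(a)$ by $|j|$ in norm. The total is at most $|j|+40(\|a-a'\|+|j|)\le81\|a-a'\|$. ∎
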